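\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Pivoted Range Deflation: Optimal Determinant Estimation for Arbitrary Matrices, without Positivity or a Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced log-determinant estimators assume a positive definite matrix, and their guarantees charge a Lanczos run for every probe. We show that neither is needed to compute a determinant to relative accuracy. We give a matrix-free method that takes only a tolerance $\delta\le1$ and, with probability $0.99$, returns the determinant of any nonsingular real matrix, sign included, within a factor $e^{\pm\delta}$. Its expected number of products with the matrix and its transpose is of the order of the least $k$ such that
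\[
\sum_{i>k}\sigma_i^2\le\delta^2k\qquad\text{and}\qquad\sigma_{k+1}^{\,k}\le e^{-\ell}.
\]
Here $J$ is the most favorable scalar multiple of the input, the $\sigma_i$ are the singular values of $J-I$, and $\ell$ is the sum of $\log(1/(2s))$ over the singular values $s<1/2$ of $J$. For every choice of $(\sigma_i)$, $\ell$ and $\delta$, we prove that this count is optimal up to a universal constant among all adaptive randomized algorithms, already for positive definite inputs.

In particular, a positive definite $Q$ needs only $O(1+\|\log Q\|_*/\delta)$ products. This is the Hutch++ count for exact products with $\log Q$, with no further factor depending on the dimension or the condition number.
\end{abstract}
\textbf{Keywords:} Determinant, Trace estimation, Deflation, Hutch++, Matrix-vector complexity.

\section{Introduction}
Likelihood ratios, Bayes factors, Metropolis acceptance probabilities and Fredholm determinants all call for a determinant with small relative error. The matrix is often available only through matrix-vector products. By its nature or after preconditioning, it is often close to a multiple of the identity in most directions. The remaining directions can be very large, negative, or nearly singular, and a single nearly singular direction can change the determinant by an arbitrary factor.

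For a symmetric positive definite (SPD) matrix $Q$ with condition number $\kappa$, the usual approach estimates $\tr\log Q$ with random probes and a polynomial of degree about $\sqrt\kappa$ \cite{hms,ucs,ck}. A general matrix is handled through $Q^\top Q$, which loses the sign and raises the degree to about $\kappa$ \cite{hms}. Hutch++ \cite{hutchpp} reduces the number of probes by deflation, and has been combined with Lanczos quadrature in \cite{ch,hlhz}. For $Q\succeq I$, one can deflate or precondition with a low-rank approximation of $Q-I$ \cite{sai,pk,wenger,flex}. The closest result of this kind is due to Cortinovis and Toni \cite{ct}. Their bounds for Nystr\"om preconditioning are independent of the dimension when quadratic forms of the logarithm are exact, and they note that the available Lanczos bound adds a factor $\log n$. Kaminetz and Webber \cite{kw} bound the sampling error of a preconditioned estimator by Kaporin's condition number \cite{kaporin}; each sample again requires a Krylov run. On the side of lower bounds, \cite{chewi,dem} show that a polynomial degree is necessary for spectral sums in the worst case over a spectral set, in large dimension.

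Our starting point is the range-deflated stochastic Lanczos quadrature method (DSLQ) of Mbingui, Tambue and Karambal \cite{dslq}. For $J=Q/\alpha\succeq I$, they show that the cheap sketch $(J-I)S$ obeys the same error bound as the expensive sketch $\log(J)S$. Two costs remain. Each basis vector and each probe still needs a Lanczos run. Moreover, the requirement $\alpha\le\lambda_{\min}(Q)$ lets one small eigenvalue move the whole bulk of $\log J$ away from zero, which removes the low-rank structure. This raises the question of how far their observation goes. Can products with $J$ replace products with $\log J$ in the \emph{whole} computation, and what happens when $J\not\succeq I$?

In this paper, we answer both questions for relative accuracy in the determinant. Fix $0<\delta\le1$ and call $\widehat d$ \emph{$\delta$-accurate} if $e^{-\delta}\le\widehat d/\det Q\le e^{\delta}$. Write $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ for singular values, and $\log_+=\max(\log,0)$. The \emph{profile} of a nonsingular $J\in\R^{n\times n}$ consists of
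\begin{equation}\label{eq:profile}
\sigma_i=s_i(J-I)\quad(\sigma_i=0\text{ for }i>n),\qquad
\ell=\ell(J)=\sum_{i=1}^n\log_+\frac1{2s_i(J)} .
\end{equation}
We show that the complexity of the problem is
\begin{equation}\label{eq:K}
K_\delta(J)=K(\sigma,\ell,\delta)=\min\Big\{k\ge1:\ \sum_{i>k}\sigma_i^2\le\delta^2k\ \text{ and }\ \sigma_{k+1}^{\,k}\le e^{-\ell}\Big\}.
\end{equation}
The first condition is the Hutch++ variance condition, applied to $J-I$. The second gives the price of near-singularity. A large singular value costs $O(1)$ products whatever its size. A small singular value $s$ costs about $\log(1/s)/\log(1/\sigma_{k+1})$ further products. Our contributions are as follows.
\begin{enumerate}
\item[(i)] We introduce pivoted range deflation (PRD). For every nonsingular $Q$, it is $\delta$-accurate with probability $0.99$ and uses $O(\min_\alpha K_\delta(Q/\alpha))$ products in expectation (Theorem~\ref{thm:upper}). It needs no spectral bounds and no choice of $\alpha$.
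\item[(ii)] For SPD matrices, we deduce the bounds $O(1+\|\log Q\|_*/\delta)$ and $O(1+D/\delta^2)$, where $\|\cdot\|_*$ is the nuclear norm and $D$ is the logarithm of Kaporin's condition number (Corollary~\ref{cor:spd}).
\item[(iii)] We prove a matching lower bound for every profile and every $\delta\le1$, against all adaptive randomized algorithms (Theorem~\ref{thm:lower}).
\item[(iv)] We show that when $J\succeq I$, exact products with $\log J$, or with any other function of $J$, save at most a constant factor on each profile. For nearly singular $J$, they can save an unbounded factor.
\end{enumerate}

Several ingredients are known. We use the shifted range of \cite{dslq}, the range-finder bounds of \cite{hmt}, a secant update of Broyden's type \cite{broyden}, and multilevel sampling \cite{ht}. The sketch size is chosen a posteriori, in the spirit of \cite{pck}. Random projectors were used for nonadaptive trace lower bounds in \cite{hutchpp}, and conditioning a random matrix on adaptive queries comes from \cite{ser,bhsw}. The two new steps concern the second condition in \eqref{eq:K}. One is a pivoting rule that replaces the smallest singular value by a geometric mean; its volume argument has relatives in \cite{kaporin,dpw}. The other is a lower bound from a random matrix conditioned to be barely positive definite.

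Section~\ref{sec:method} describes PRD, and Section~\ref{sec:analysis} analyzes its error and cost. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:models} evaluates \eqref{eq:K} on model spectra.

\section{Determinant estimation using pivoted range deflation (PRD)}\label{sec:method}
Throughout, $Q\in\R^{n\times n}$ is nonsingular and arithmetic is exact. A \emph{product} is one evaluation of $Qx$ or $Q^\top x$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for universal constants. Gaussian vectors and matrices have independent standard normal entries. For a subspace $V$, the matrix $\Pi_V$ is the orthogonal projector onto its \emph{complement} $V^\perp$.

The method works in rounds, indexed by a power of two $k$. A round builds an explicit approximation of $Q$, equal to a multiple of the identity plus a matrix of rank $O(k)$, and then tests it.

\subsection{Range construction with an unknown shift}
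Draw a Gaussian matrix $S\in\R^{n\times(2k+1)}$ and set
\begin{equation}\label{eq:range}
A=\operatorname{orth}[\,S,\ QS,\ Q^\top S,\ QQ^\top S\,],\qquad P=AA^\top .
\end{equation}
The range of $A$ contains the columns of $(Q-\alpha I)S$ and of $(Q-\alpha I)(Q-\alpha I)^\top S$ for every $\alpha$. The shift can therefore be chosen afterwards. Draw $u$ uniformly from the unit sphere of $\range(I-P)$, and put
\begin{equation}\label{eq:split}
\gamma=u^\top Qu,\qquad M=\gamma I+P(Q-\gamma I),\qquad R=Q-M=(I-P)(Q-\gamma I).
\end{equation}
The matrix $M$ is explicit once $Q^\top A$ has been computed.

\subsection{Pivoting on nearly singular directions}
A small $R$ does not make $\det M$ useful, because $s_n(Q)$ may be far below $\|R\|$. For a subspace $V$, define
\[
M_V=M+R(I-\Pi_V)=Q-R\,\Pi_V .
\]
This matrix agrees with $Q$ on $V$, and it is explicit after $\dim V$ further products.

\paragraph{Greedy pivots.} Starting from $V_0=\{0\}$, for $t=0,\dots,k-1$ choose
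\begin{equation}\label{eq:pivot}
x_t\in\operatorname*{arg\,min}\big\{\|M_{V_t}x\|:\ \|\Pi_{V_t}x\|=1\big\},\qquad V_{t+1}=V_t+\operatorname{span}(x_t).
\end{equation}
The component of $x$ in $V_t$ is unconstrained. Eliminating it leaves a smallest-singular-vector problem for an explicit matrix. Each step costs the single product $Qx_t$.

\paragraph{Final block.} Set
\begin{equation}\label{eq:final}
U=\range(A)+RV_k,\qquad \Delta=QM_U^{-1}-I,
\end{equation}
where $\Delta$ is defined if $M_U$ is nonsingular. Then $\det Q=\det(M_U)\det(I+\Delta)$, and applying $\Delta$ costs one product.

\subsection{Stochastic residual contribution}
We sample the Taylor series of $\log\det(I+\Delta)$, halving the number of probes at each degree. With $p_j=2^{1-j}k$ and independent Gaussian vectors $g_{ji}$, let
\begin{equation}\label{eq:that}
\widehat t=\sum_{j=1}^{1+\log_2k}\frac{(-1)^{j+1}}{j\,p_j}\sum_{i=1}^{p_j}g_{ji}^\top\Delta^jg_{ji}.
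\end{equation}
This takes $\sum_jjp_j\le4k$ products. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Approximation of $\det Q$ using PRD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Products with $Q$ and $Q^\top$; a tolerance $\delta\in(0,1]$.
\FOR{$k=32,64,128,\dots$, with fresh randomness in each round}
\STATE If $26k\ge n$, compute $Qe_1,\dots,Qe_n$ and \textbf{return} $\det Q$.
\STATE Form $A$, $\gamma$ and $M$ by \eqref{eq:range} and \eqref{eq:split}.
\STATE Perform the $k$ pivots \eqref{eq:pivot}, and form $M_U$ by \eqref{eq:final}.
\IF{$M_U$ is nonsingular}
\STATE Draw a Gaussian matrix $G\in\R^{n\times k}$ and compute $\Delta G$.
\STATE If $\|\Delta G\|\le\delta\sqrt k/50$, compute \eqref{eq:that} and \textbf{return} $\det(M_U)\,e^{\widehat t}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 3 uses at most $7(2k+1)+1$ products, line 4 at most $2k+4(2k+1)$, and line 6 uses $k$. Including \eqref{eq:that}, every round costs at most $30k$ products. We have not tried to optimize constants.

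\section{Error and cost analysis of PRD}\label{sec:analysis}
Dividing $Q$ by $\alpha\ne0$ divides $\gamma$, $M$ and $R$ by $\alpha$. It changes neither the subspaces nor $\Delta$. In the analysis we may therefore take $Q=J=I+X$ for any scaling we like. Let $(\sigma,\ell)$ be its profile, and put
\[
K=K(\sigma,\ell,\delta),\qquad\rho=\|(I-P)X\|.
\]
We use the following case of \cite[Theorems 10.5 and 10.6]{hmt}. Let $Y\in\R^{n\times n}$, $k\ge2$ and $2k+1\le n$. If $S\in\R^{n\times(2k+1)}$ is Gaussian and $\range(P)\supseteq\range(YS)$, then
\begin{equation}\label{eq:hmt}
\EE\|(I-P)Y\|_F\le\sqrt2\,\tau,\qquad
\EE\|(I-P)Y\|\le2s_{k+1}(Y)+\frac{4\tau}{\sqrt k},\qquad \tau^2=\sum_{i>k}s_i(Y)^2 .
\end{equation}

\begin{lemma}[Range-induced residual]\label{lem:range}
We have $|\gamma-1|\le\rho$ and $\|R\|\le2\rho$. If $k\ge2K$, then
\[
\sigma_{k+1}\le\delta\sqrt{2K/k},\qquad \EE\|R\|_F\le3\delta\sqrt K,\qquad \EE\rho^2\le7\sigma_{k+1}\,\delta\sqrt{K/k}.
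\]
\end{lemma}
\begin{proof}
The first two claims follow from
\[
\gamma-1=u^\top(I-P)Xu,\qquad R=(I-P)X-(\gamma-1)(I-P).
\]
The bound on $\sigma_{k+1}$ follows from $(k-K)\sigma_{k+1}^2\le\sum_{i>K}\sigma_i^2\le\delta^2K$.

Let $d$ be the rank of $I-P$. Given $S$, we have $\EE(\gamma-1)^2\le\EE\|X^\top u\|^2=\|(I-P)X\|_F^2/d$. Since $\|I-P\|_F=\sqrt d$, it follows that $\EE\|R\|_F\le2\,\EE\|(I-P)X\|_F$. By \eqref{eq:hmt} with $Y=X$, this is at most $2\sqrt2\,\delta\sqrt K$.

Finally, $\rho^2\le\|(I-P)XX^\top\|$. Hence \eqref{eq:hmt} with $Y=XX^\top$ gives
\[
\EE\rho^2\le2\sigma_{k+1}^2+\frac{4\sigma_{k+1}}{\sqrt k}\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}\le(2\sqrt2+4)\,\sigma_{k+1}\,\delta\sqrt{K/k}.\qedhere
\]
\end{proof}

We measure the near-singularity left outside a proper subspace $V$ by
\[
\mu(V)=\min\{\|Qx\|:\|\Pi_Vx\|=1\}=\|\Pi_VQ^{-1}\|^{-1}.
\]
This quantity starts at $\mu(\{0\})=s_n(Q)$, and it does not decrease as $V$ grows. The next lemma is deterministic. In particular, the pivots may depend on the sketch in any way.

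\begin{lemma}[Pivoting reaches the geometric mean]\label{lem:pivot}
After $k<n$ pivots,
\[
\mu(V_k)+2\|R\|\ \ge\ \Big(\prod_{i=n-k+1}^ns_i(Q)\Big)^{1/k}\ \ge\ \tfrac12e^{-\ell/k}.
\]
\end{lemma}
\begin{proof}
If $\|\Pi_Vx\|=1$, then $\|Qx-M_Vx\|\le\|R\|$. Apply this to $x_t$ and to a minimizer in the definition of $\mu(V_t)$. By the choice of $x_t$,
\[
\|Qx_t\|\le\mu(V_t)+2\|R\|\le\mu(V_k)+2\|R\|.
\]
The vectors $\Pi_{V_t}x_t$ are orthonormal. Let $Y$ have them as columns. Then $[x_0,\dots,x_{k-1}]$ equals $Y$ times a unit upper triangular matrix. So the Gram determinant of $Qx_0,\dots,Qx_{k-1}$ is $\det(Y^\top Q^\top QY)$. Cauchy interlacing and Hadamard's inequality give
\[
\prod_{i=n-k+1}^ns_i(Q)^2\le\det(Y^\top Q^\top QY)\le\prod_{t=0}^{k-1}\|Qx_t\|^2 .
\]
This proves the first inequality. The second follows from $s\ge\frac12\exp(-\log_+\frac1{2s})$.
\end{proof}

\begin{lemma}[From additive to relative error]\label{lem:relative}
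If $\rho\le e^{-\ell/k}/32$, then $M_U$ is nonsingular and $\Delta=RZ$ for a matrix $Z$ with $\|Z\|\le2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:range} gives $\|R\|\le e^{-\ell/k}/16$ and $\gamma\ge31/32$. By Lemma~\ref{lem:pivot}, $\mu(V_k)\ge\frac38e^{-\ell/k}$. Therefore
\[
\|M_{V_k}Q^{-1}\|=\|I-R\,\Pi_{V_k}Q^{-1}\|\le7/6 .
\]
The matrix $M_{V_k}-\gamma I=P(Q-\gamma I)+R(I-\Pi_{V_k})$ has its range in $U$. Thus $\Pi_UM_{V_k}=\gamma\Pi_U$, and
\[
\|\Pi_UQ^{-1}\|=\gamma^{-1}\|\Pi_UM_{V_k}Q^{-1}\|\le5/4 .
\]
Now $M_UQ^{-1}=I-F$, where $F=R\,\Pi_UQ^{-1}$ satisfies $\|F\|\le1/8$. Hence $M_U$ is nonsingular and $\Delta=F(I-F)^{-1}$. Take $Z=\Pi_UQ^{-1}(I-F)^{-1}$.
\end{proof}

\begin{lemma}[Stopping test]\label{lem:test}
Let $\Delta$ be fixed and let $G\in\R^{n\times k}$ be Gaussian. Then $\EE\|\Delta G\|\le\sqrt k\|\Delta\|+\|\Delta\|_F$. With probability at least $1-2e^{-k/4}$,
\[
\max\{\sqrt k\|\Delta\|,\ \|\Delta\|_F\}\le2\|\Delta G\| .
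\]
\end{lemma}
\begin{proof}
The expectation bound is \cite[Proposition 10.1]{hmt}. Let $\xi$ be a convex combination of $\chi^2_k$ variables. Jensen's inequality gives $\EE e^{-3\xi/2}\le2^{-k}$, so $\PP(\xi\le k/4)\le e^{3k/8}2^{-k}\le e^{-k/4}$. The singular value decomposition of $\Delta$ gives two variables $\xi_1,\xi_2$ of this kind with
\[
\|\Delta G\|^2\ge\|\Delta\|^2\xi_1,\qquad k\|\Delta G\|^2\ge\|\Delta G\|_F^2=\|\Delta\|_F^2\,\xi_2 .
\]
A union bound completes the proof.
\end{proof}

\begin{lemma}[Stochastic and truncation error]\label{lem:taylor}
If $\|\Delta\|\le1/25$ and $\|\Delta\|_F\le\delta\sqrt k/25$, then $\det(I+\Delta)>0$ and
\[
\EE\big(\widehat t-\log\det(I+\Delta)\big)^2\le3\delta^2/625 .
\]
\end{lemma}
\begin{proof}
Since $\|\Delta\|<1$, we have $\det(I+\Delta)=\exp\sum_{j\ge1}(-1)^{j+1}\tr(\Delta^j)/j$. For any square matrix $Y$, the variable $g^\top Yg$ has mean $\tr Y$ and variance at most $2\|Y\|_F^2$. Using $\|\Delta^j\|_F\le25^{1-j}\|\Delta\|_F$, we obtain
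\[
\operatorname{Var}\widehat t\le\frac{2\|\Delta\|_F^2}{k}\sum_{j\ge1}\Big(\frac2{625}\Big)^{j-1}\le\frac{2.01\,\delta^2}{625}.
\]
For $j\ge2$, we have $|\tr\Delta^j|\le25^{2-j}\|\Delta\|_F^2$. The omitted terms have $j\ge2+\log_2k$, so the bias is at most $\|\Delta\|_F^2/k\le\delta^2/625$. Adding its square proves the claim.
\end{proof}

\begin{theorem}[Accuracy and cost of PRD]\label{thm:upper}
For every nonsingular $Q\in\R^{n\times n}$ and every $\delta\in(0,1]$, Algorithm~\ref{alg} is $\delta$-accurate with probability at least $0.99$. Its expected number of products is at most
\[
C\,\min_{\alpha\ne0}K_\delta(Q/\alpha).
\]
\end{theorem}
\begin{proof}
\emph{Accuracy.} By Lemma~\ref{lem:test}, the probability that some round accepts a matrix $\Delta$ violating the hypotheses of Lemma~\ref{lem:taylor} is at most $2(e^{-8}+e^{-16}+\cdots)<0.001$. If the accepted matrix satisfies them, Markov's inequality shows that the error of $\widehat t$ exceeds $\delta$ with probability at most $3/625$. The sign is correct because $\det(I+\Delta)>0$.

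\emph{Cost.} Scale $Q$ by a minimizing $\alpha$, and consider a round with $k\ge2K$ and $26k<n$. By \eqref{eq:K},
\[
\sigma_{k+1}\le\sigma_{K+1}\le e^{-\ell/K}\le e^{-2\ell/k}.
\]
By Lemma~\ref{lem:range} and Markov's inequality for $\rho^2$, the event $\mathcal A=\{\rho\le e^{-\ell/k}/32\}$ fails with probability at most $C\sqrt{K/k}$. The same lemma gives $\EE\rho\le C\delta\sqrt{K/k}$. By Lemmas~\ref{lem:relative} and~\ref{lem:test},
\[
\EE\big[\|\Delta G\|\,\mathbf 1_{\mathcal A}\big]\le2\,\EE\big[\sqrt k\|R\|+\|R\|_F\big]\le C\delta\sqrt K .
\]
The round therefore fails to stop with probability at most $C\sqrt{K/k}$. This is at most $1/4$ once $k$ exceeds a universal multiple of $K$. The rounds are independent and round $k$ costs at most $30k$, so the expected total is $O(K)$.
\end{proof}

\begin{corollary}[Positive definite matrices]\label{cor:spd}
Let $Q$ be SPD, let $\alpha>0$ be arbitrary, and put $J=Q/\alpha$ and $E=\log J$. The expected number of products used by PRD is
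\begin{enumerate}
\item[(a)] $O(k+\ell(J))$, for every $k\ge1$ with $\sum_{i>k}s_i(E)^2\le\delta^2k$;
\item[(b)] $O(1+\|E\|_*/\delta)$;
\item[(c)] $O(1+D/\delta^2)$, where $D=n\log(\tr(Q)/n)-\log\det Q$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $k'=17k+\lceil2\ell\rceil$. Then $s_{k'+1}(E)\le1/4$. For $i>k'$, it follows that $\sigma_i\le e^{s_i(E)}-1\le2s_i(E)\le1/2$. Both conditions in \eqref{eq:K} therefore hold at $k'$.

(b) Use (a), together with $\sum_{i>k}s_i(E)^2\le\|E\|_*^2/k$ and $\ell\le\|E\|_*$.

(c) Take $\alpha=\tr(Q)/n$. Then $D=\sum_i\phi(\lambda_i(J))$ with $\phi(x)=x-1-\log x$. We have $\phi(x)\ge\frac14\min\{1,(x-1)^2\}$ and $\phi(x)\ge\frac12\log_+\frac1{2x}$. Thus $\sum_i\min\{1,\sigma_i^2\}\le4D$ and $\ell\le2D$. Every positive integer $k\ge16D/\delta^2$ then has $\sigma_{k+1}\le1/2$ and satisfies both conditions in \eqref{eq:K}.
\end{proof}

\begin{remark}[Comparison with DSLQ]
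The error bound of \cite{dslq} reaches additive error $\delta$ with $O(1+\tr(E)/\delta)$ Lanczos runs of length $O(\sqrt\kappa\log(n\kappa/\delta))$, and it requires $\alpha\le\lambda_{\min}(Q)$. Part (b) removes the run length and the restriction on $\alpha$. The condition in (a) is the one under which Hutch++ reaches error $O(\delta)$ with $O(k)$ exact products with $E$. The only overhead is the additive term $\ell$, which is zero when $J\succeq I$.
\end{remark}

\section{Lower bounds for adaptive algorithms}\label{sec:lower}
We show that both conditions in \eqref{eq:K} are necessary. All hard instances are SPD, so transposes play no role, and we regard the output as an estimate of $\log\det J$. Algorithms may be randomized and adaptive, with unlimited computation. An algorithm is \emph{$(q,\delta)$-reliable} on a class if it makes at most $q\ge1$ products and, on each member of the class, has error at most $\delta$ with probability at least $0.999$.

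For positive numbers $\lambda=(\lambda_1,\dots,\lambda_n)$, let $\mathcal S(\lambda)$ be the class of symmetric matrices whose eigenvalues can be listed so that the $i$th lies between $1$ and $\lambda_i$.

\subsection{The cost of the spectral tail}
\begin{lemma}[The rank of a random projector]\label{lem:proj}
Let $N=16q$ and $\xi\in\{0,1\}$. Let $P$ be a uniformly random orthogonal projector in $\R^N$ of rank $N/2+\xi$. The answers to $q$ adaptive products with $P$ can be simulated exactly by a procedure that first tosses a fair coin and, on heads, never reads $\xi$.
\end{lemma}
\begin{proof}
The span $\mathcal K$ of the previous queries and answers is invariant under $P$, and $P$ is known on it. We may thus assume that each new query is a unit vector $v\perp\mathcal K$.

We claim that after $t$ such queries, $\dim\mathcal K=2t$ and the restriction of $P$ to $\mathcal K^\perp$ is conditionally uniform of rank $N/2+\xi-t$. Given this, the next answer is
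\[
Pv=\beta_tv+\sqrt{\beta_t(1-\beta_t)}\,z,\qquad \beta_t\sim\mathrm{Beta}\Big(a_t+\frac\xi2,\ a_t-\frac\xi2\Big),\quad a_t=\frac{8q-t}2 ,
\]
where $z$ is an independent uniform unit vector orthogonal to $\mathcal K$ and $v$. The plane spanned by $v$ and $z$ is invariant, and $P$ has rank one on it. Invariance under rotations of the remaining space gives the claim for $t+1$.

So $\xi$ enters only through the independent variables $\beta_0,\dots,\beta_{q-1}$. The likelihood ratio of $\beta_t$ for $\xi=1$ against $\xi=0$ is proportional to $h=\sqrt{\beta_t/(1-\beta_t)}$. Under $\xi=0$, we have $\EE h^2=a_t/(a_t-1)\le1+1/(3q)$. Also $\EE h\ge1$, since $h$ and $1/h$ have the same law. The $\chi^2$ divergence between the two joint laws is therefore at most $e^{1/3}-1$, and their total variation distance is below $1/2$. Hence they can be written as $\frac12\nu+\frac12\nu_\xi$ with a common probability law $\nu$. On heads, sample from $\nu$.
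\end{proof}

\begin{proposition}[The first condition is necessary]\label{prop:tail}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the numbers $|\lambda_i-1|$, and let $\delta\le1$. If some algorithm is $(q,\delta)$-reliable on $\mathcal S(\lambda)$, then there is an integer $k_1$ with $16q\le k_1\le Cq$ such that
\[
\sum_{i>k_1}\sigma_i^2\le\delta^2k_1,\qquad\sigma_{k_1+1}<1/2 .
\]
This holds even if each query may ask for $f(J)x$, for any function $f$.
\end{proposition}
\begin{proof}
Put $N=16q$ and fix one side of $1$, with sign $\pm$. Let $a_1\ge a_2\ge\cdots$ be the numbers $\min\{|\lambda_i-1|,1/2\}$ on that side, padded with zeros. For each $g\ge1$ with $a_{gN}>0$, take a diagonal block $I\pm a_{gN}P_g$ of order $N$. Here the $P_g$ are independent projectors as in Lemma~\ref{lem:proj}, with independent fair bits $\xi_g$. Complete the matrix with an identity block. The result $J$ lies in $\mathcal S(\lambda)$, and
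\[
\log\det J=\text{constant}\pm\sum_gb_g\xi_g,\qquad b_g=|\log(1\pm a_{gN})|\ge a_{gN}/2 .
\]
A query $f(J)x$ is answered by one product with each $P_g$. Replace each block by its simulation.

Let $b^2=\sum_gb_g^2$, and let $\mathcal H$ be the set of blocks whose coin is heads. By symmetry, $\sum_{g\in\mathcal H}b_g^2\ge b^2/2$ with probability at least $1/2$. On this event, condition on all randomness except the bits in $\mathcal H$. The output is then fixed. The variable $Y=\sum_{g\in\mathcal H}b_g(\xi_g-\frac12)$ is symmetric, with $\EE Y^2\ge b^2/8$ and $\EE Y^4\le3(\EE Y^2)^2$. The Paley--Zygmund inequality gives $\PP(|Y|\ge b/4)\ge1/12$. By symmetry, $\PP(|Y-y|\ge b/4)\ge1/24$ for every $y$. The error is thus at least $b/4$ with probability at least $1/48$, and reliability forces $b\le4\delta$.

It follows that $\sum_{i>N}a_i^2\le N\sum_ga_{gN}^2\le64N\delta^2$. Adding the two sides gives
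\[
\sum_{i>2N}\min\{\sigma_i,1/2\}^2\le128N\delta^2 .
\]
At most $512N$ of these terms equal $1/4$. Take $k_1=514N$.
\end{proof}

\subsection{The cost of near-singularity}
A GOE matrix $\Gamma$ of order $N$ is symmetric, with independent centered normal entries of variance $1$ above the diagonal and $2$ on it. We use two standard facts. First, $\PP(\|\Gamma\|>4\sqrt N)\le2e^{-N}$ \cite[Theorem II.11]{ds}. Second, suppose that orthonormal queries $v_1,v_2,\dots$ are chosen adaptively. Given the first $t$ answers, the compression of $\Gamma$ to the complement of $v_1,\dots,v_t$ is again a GOE matrix. This follows by induction from orthogonal invariance; see \cite{ser}.

\begin{proposition}[The second condition is necessary]\label{prop:depth}
Let $\mathcal I\subset[1/2,3/2]$ be a closed interval of length $w\in(0,1/2]$. Let $1\le r\le q$, let $0<\lambda_1\le\dots\le\lambda_r\le1/2$, and let $n\ge16q+r$. Consider the symmetric matrices of order $n$ that have $16q$ eigenvalues in $\mathcal I$, one further eigenvalue in each interval $[\lambda_j,1]$, and all other eigenvalues equal to $1$. If some algorithm is $(q,1)$-reliable on this class, then
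\[
\sum_{j=1}^r\log\frac1{\lambda_j}\le C\Big(q\log\frac1w+r\log q\Big).
\]
\end{proposition}

The idea is that $q$ queries cannot expose a block whose determinant is small enough to account for $\det J$. The unseen Schur complement must then be nearly singular. A very small change in the unseen block changes its determinant by a large factor.

\begin{proof}
The indices with $\lambda_j>1/(8000q^2)$ contribute at most $r\log(8000q^2)$ to the sum, which the right side absorbs. We discard them, set their eigenvalues to $1$, and let $r$ count the remaining indices. If none remains, we are done. Identity blocks are omitted below. Put
\[
N=16q,\qquad\Theta=2000q^2\diag(\lambda_1,\dots,\lambda_r)\preceq\tfrac14I,\qquad\vartheta=\det\Theta .
\]
It suffices to derive a contradiction from the assumption
\begin{equation}\label{eq:assume}
\vartheta\le w^{152q}q^{-4r}.
\end{equation}

\emph{Step 1: the distribution.} Let $a$ be the midpoint of $\mathcal I$, and let $\omega=w/(32\sqrt N)$. Define
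\[
J=\begin{bmatrix}H&B^\top\\B&W\end{bmatrix},\qquad W=aI+\omega\Gamma,\qquad B=\frac w4\begin{bmatrix}I_r\\0\end{bmatrix}\in\R^{N\times r},\qquad T=H-B^\top W^{-1}B .
\]
Under the reference law $\PP_0$, the matrix $\Gamma$ is GOE, and $H$ is independent of $\Gamma$ and uniform on the symmetric matrices with $0\preceq H\preceq I_r$. The hard law is $\PP=\PP_0(\,\cdot\mid\mathcal D)$, where
\[
\mathcal D=\mathcal G\cap\{0\prec T\preceq\Theta\},\qquad\mathcal G=\{\|W-aI\|\le w/4\}.
\]
On $\mathcal G$, we have $\frac12I\preceq W\preceq2I$ and $0\preceq B^\top W^{-1}B\preceq\frac1{32}I$. Every $T$ with $0\prec T\preceq\Theta$ therefore corresponds to an admissible $H$. Congruence by $\Theta^{1/2}$ has Jacobian $\vartheta^{(r+1)/2}$ on symmetric matrices, so
\begin{equation}\label{eq:massD}
\PP_0(\mathcal D)=\PP_0(\mathcal G)\,\vartheta^{(r+1)/2}\ge\tfrac12\vartheta^{(r+1)/2}.
\end{equation}
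Under $\PP$, the matrix $W$ has its original law conditioned on $\mathcal G$. The matrix $T$ is independent of $W$ and uniform on $\{0\prec T\preceq\Theta\}$.

On $\mathcal D$, Weyl's inequality places the $N$ largest eigenvalues of $J$ in $\mathcal I$ and the other $r$ below $1/2$. Moreover,
\[
J=L^\top\diag(T,W)L,\qquad L=\begin{bmatrix}I&0\\W^{-1}B&I\end{bmatrix},\qquad\|L-I\|\le\tfrac14 .
\]
For $j\le r$, the $j$th smallest eigenvalue of $J$ is thus at least half that of $T$. By translation and scaling, $\PP(T\succeq\eta\Theta)=(1-\eta)^{r(r+1)/2}$. Taking $\eta=1/(1000q^2)$ shows that $J$ belongs to the class with probability at least $0.999$.

We can therefore fix the random bits of the algorithm so that it fails with probability at most $0.002$ under $\PP$. Give it $H$ for free. Each product with $J$ then reduces to one product with $W$. After orthogonalizing and padding, we may assume that on every input it makes exactly $q$ orthonormal queries to $W$. Collect them in $V=[v_1,\dots,v_q]$.

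\emph{Step 2: the exposed block.} On $\mathcal D$, the block known to the algorithm satisfies
\[
J_1=\begin{bmatrix}H&B^\top V\\V^\top B&V^\top WV\end{bmatrix}\succeq[B,\ WV]^\top W^{-1}[B,\ WV]\succeq\tfrac12[B,\ WV]^\top[B,\ WV].
\]
Let $d_t$ be the distance of $Wv_t$ from the span of the columns of $B$ and $Wv_1,\dots,Wv_{t-1}$. Then
\begin{equation}\label{eq:J1}
\det J_1\ge2^{-r-q}(w/4)^{2r}\prod_{t=1}^qd_t^2 .
\end{equation}
We first estimate the product under $\PP_0$, where $H$ carries no information about $W$. Project $Wv_t$ onto the common orthogonal complement of that span and of $v_1,\dots,v_t$. Given the past, the result is $\omega$ times a Gaussian vector of dimension at least $13q$. Let $p=r+1\le2q$. For $\nu\ge13q$,
\[
\EE(\chi_\nu^2)^{-p}=\prod_{i=1}^p(\nu-2i)^{-1}\le(N/2)^{-p}.
\]
Since $\omega^2N/2=w^2/2048$, successive conditioning gives $\EE_0\prod_td_t^{-2p}\le(w^2/2048)^{-pq}$. By Markov's inequality,
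\[
\PP_0\Big(\prod_td_t^2\le\frac{\vartheta^{1/2}}{100}\Big(\frac{w^2}{2048}\Big)^q\Big)\le10^{-4}\,\vartheta^{(r+1)/2}.
\]
By \eqref{eq:massD}, this event has probability at most $2\cdot10^{-4}$ under $\PP$. Outside it, \eqref{eq:J1} and $w\le1/2$ give
\begin{equation}\label{eq:J1b}
\det J_1\ge w^{28q}\vartheta^{1/2}.
\end{equation}

\emph{Step 3: the unseen block is nearly singular.} Complete $V$ to an orthonormal basis of $\R^N$, and let $\Sigma$ be the Schur complement of $J_1$ in $J$ in this basis. Its order is $m=15q$. The matrix $\Sigma^{-1}$ is a compression of $J^{-1}$, so at most $r$ eigenvalues of $\Sigma$ are below $1/2$. Also $\det J=\det W\det T\le2^N\vartheta$. When \eqref{eq:J1b} holds,
\[
\lambda_{\min}(\Sigma)^r\le2^N\det\Sigma=\frac{2^N\det J}{\det J_1}\le w^{-60q}\vartheta^{1/2}\le w^{16q}q^{-2r}\le\zeta^r,\qquad\zeta:=\frac w{128N^2}.
\]
Here we used \eqref{eq:assume} and $\zeta\ge w^{16}q^{-2}$. Together with the GOE norm bound, this shows that
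\[
\mathcal T=\mathcal D\cap\{\|W-aI\|\le w/8\}\cap\{\lambda_{\min}(\Sigma)\le\zeta\}\qquad\text{satisfies}\qquad\PP(\mathcal T)\ge0.99 .
\]

\emph{Step 4: one hidden number.} Let $\Pi=I-VV^\top$ and $x=\tr(\Pi(W-aI))/m$, and write $W=W_0+x\Pi$. Under $\PP_0$, the unseen compression of $\Gamma$ is GOE, and its trace is independent of its traceless part. Thus $x\sim\mathcal N(0,2\omega^2/m)$ is independent of $(H,V,W_0)$. Condition on $(H,V,W_0)$. This fixes all answers and the output, and makes $J$ a function of $x$.

Let $\mathcal Z$ be the set of $x$ for which $\mathcal T$ holds and the algorithm succeeds. Suppose that $\mathcal Z$ is nonempty. Then $J_1\succ0$ and $\Sigma(x)=\Sigma(0)+xI$. Put
\[
x_*=-\lambda_{\min}(\Sigma(0)),\qquad h=\sup\mathcal Z-x_*\in(0,\zeta].
\]
We claim that $\mathcal D$ holds on the whole interval $(x_*,x_*+h)$. Given $x$ in it, choose $x'\in\mathcal Z$ with $x'>x$. Then $\|W(x)-aI\|\le w/8+\zeta\le w/4$. Since $x>x_*$, we have $J(x)\succ0$, and so $T(x)\succ0$. Since $W(x)\preceq W(x')$, we have $T(x)\preceq T(x')\preceq\Theta$. This proves the claim.

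In particular $|x|\le w/4$ on this interval. The derivative of the log-density of $x$ has absolute value $|x|m/(2\omega^2)\le1/\zeta$ there. So the density varies by a factor of at most $e$ on the interval.

Now choose $x'\in\mathcal Z$ with $x'-x_*>h/e$. For every $x\in(x_*,x_*+e^{-3}h)$,
\[
\frac{\det J(x')}{\det J(x)}=\frac{\det\Sigma(x')}{\det\Sigma(x)}\ge\frac{x'-x_*}{x-x_*}>e^2 .
\]
The output is within $1$ of $\log\det J(x')$, so the algorithm fails at every such $x$. This subinterval has at least $e^{-4}$ times the probability of $\mathcal Z$. Integrating over $(H,V,W_0)$ and dividing by $\PP_0(\mathcal D)$ gives
\[
\PP(\text{failure})\ge e^{-4}\,\PP(\mathcal T\text{ and success})\ge e^{-4}(0.99-0.002)>0.01 .
\]
This contradicts Step 1.
\end{proof}

\subsection{Optimality for every profile}
\begin{theorem}[Optimality of PRD]\label{thm:lower}
Let $\sigma_1\ge\dots\ge\sigma_n\ge0$, $\ell\ge0$ and $\delta\in(0,1]$, and put $K=K(\sigma,\ell,\delta)$. Suppose that an algorithm makes at most $q\ge1$ products, and is $\delta$-accurate with probability at least $2/3$ on each member of a class $\mathcal C$.
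\begin{enumerate}
\item[(a)] If $\mathcal C$ consists of the SPD matrices $J$ with $s_i(J-I)\le\sigma_i$ for $i\ge2$ and $\ell(J)\le\ell$, then $K\le Cq$.
\item[(b)] Suppose that $(\sigma,\ell)$ is the profile of an SPD matrix with eigenvalues $\lambda$, of which $r$ are below $1/2$. If $\mathcal C=\mathcal S(\lambda)$, then $r\le Cq$ and $K\le C(q+r\log(2q))$.
\item[(c)] If $\ell=0$, both conclusions hold even when a query may ask for $f(J)x$, for any function $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Taking the median of a constant number of runs makes the algorithm reliable. We absorb this constant into $q$. Proposition~\ref{prop:tail} then gives $k_1$; in case (a), we apply it to $\mathcal S(1+\sigma_1,\dots,1+\sigma_n)\subset\mathcal C$. The first condition in \eqref{eq:K} holds for all $k\ge k_1$. If $\ell=0$, so does the second, which proves (c).

(a) Let $w=\sigma_{k_1+1}<1/2$. If $w=0$, then $K\le k_1$. Otherwise $n>k_1\ge16q$. The class of Proposition~\ref{prop:depth} with $r=1$, $\lambda_1=e^{-\ell}/2$ and $\mathcal I=[1,1+w]$ is then contained in $\mathcal C$. Since $\log q\le q$, that proposition gives $\ell\le Cq\log(1/w)$. For $k\ge\max\{k_1,Cq\}$, we conclude that $\sigma_{k+1}^k\le w^k\le e^{-\ell}$.

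(b) Since $\sigma_{k_1+1}<1/2$, we have $r\le k_1$. The case $r=0$ is covered by (c). Let $w=\sigma_{33k_1+1}$. If $w=0$, then $K\le33k_1$. Otherwise, apart from the $r$ small eigenvalues, at least $16k_1$ eigenvalues lie on one side of $1$ at distance at least $w$. Apply Proposition~\ref{prop:depth} with $k_1$ in place of $q$, and with $\mathcal I=[1,1+w]$ or $[1-w,1]$. It gives $\ell\le C(k_1\log(1/w)+r\log k_1)$. Since $w\le1/2$, the second condition in \eqref{eq:K} holds for every $k\ge C(k_1+r\log k_1)$.
\end{proof}

\begin{remark}
The number $K$ does not depend on $\sigma_1$, and it is monotone in the other $\sigma_i$ and in $\ell$. Every matrix in either class therefore has $K_\delta(J)\le K$. Stopping PRD after a large constant times its expected cost gives a fixed budget $O(K)$ with success probability above $2/3$. So the complexity of the class in (a) is $\Theta(K)$, and it stays $\Theta(K)$ if symmetry and positivity are dropped. Part (b) concerns the smaller class in which every individual eigenvalue is constrained. There PRD is optimal up to a constant whenever $r\le K/(C\log(2K))$, and up to a factor $O(\log(2K))$ always.
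\end{remark}

\section{Comparison on model spectra}\label{sec:models}
Table~\ref{tab} evaluates \eqref{eq:K} on profiles like those tested in \cite{dslq}, now allowing singular values near zero. The entries follow by substitution and are not numerical experiments. Each is to be capped at $n$.

\begin{table}[ht]
\centering
\caption{The complexity $K(\sigma,\ell,\delta)$ up to constants, which may depend on $a$.}\label{tab}
\begin{tabular}{lll}
\toprule
Profile & Singular values of $J-I$ & Products\\
\midrule
Identity plus rank $r\ge1$ & $\sigma_i=0$ for $i>r$ & at most $r$\\
Exponential decay & $\sigma_i=be^{-i}$, $b\ge e$ & $\log(b/\delta)+\sqrt\ell$\\
Algebraic decay & $\sigma_i=i^{-a}$, $a>1/2$ & $\delta^{-1/a}+\ell/\log(2+\ell)$\\
Cluster with $r\ge1$ outliers & $\sigma_r\ge\frac12$; $\sigma_i=w\le\frac12$ for $i>r$ & $r+nw^2/\delta^2+\ell/\log(1/w)$\\
\bottomrule
\end{tabular}
\end{table}

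\paragraph{Sharpness of the positive definite bounds.} Let $N$ of the $\lambda_i$ equal $1+\delta$, and let the others equal $1$. Then $K\ge N/2$. Every matrix in $\mathcal S(\lambda)$ has $\|\log J\|_*\le N\delta$. It also has $D\le N\delta^2/2$, since $D\le\tr(J-I-\log J)$. By Theorem~\ref{thm:lower}(b), the orders in Corollary~\ref{cor:spd}(b) and (c) cannot be improved.

\paragraph{Products with $J$ and with $\log J$.} Let one eigenvalue of $J$ lie in $[1/\kappa,1]$, and let the others lie in $[1,1+n^{-1/2}]$. For $\delta=1$, Hutch++ needs $O(1)$ exact products with $\log J$. With products with $J$, the complexity is $\Theta(\min\{n,\ 1+\log\kappa/\log n\})$. So the equivalence in Theorem~\ref{thm:lower}(c) can fail by a factor of order $n$ because of one small eigenvalue. On this class, scaling by $\lambda_{\min}$ as in DSLQ can make $\tr E$ of order $n\log\kappa$.

\section{Conclusion}
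We have determined, up to a universal constant and for every profile, the number of matrix-vector products needed to compute a determinant to relative accuracy. The shifted range of DSLQ, followed by greedy pivoting and a multilevel correction, attains this number for every nonsingular matrix. Positivity, spectral bounds and long Lanczos runs are all unnecessary. The only cost beyond the Hutch++ count comes from singular values near zero, and it is given by the condition $\sigma_{k+1}^k\le e^{-\ell}$.

The results count products in exact arithmetic, with large constants, and we have not analyzed rounding errors. They concern additive error at most one in $\log|\det Q|$. For a broad spectrum, $K$ can be of order $n$, and Lanczos quadrature can be much cheaper if a larger error is acceptable. The logarithmic term in Theorem~\ref{thm:lower}(b) remains open, as does the complexity for nonsymmetric matrices without access to $Q^\top$.

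\end{document}
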